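# Recursive Mixture of Weak & Strong Experts: The Cost of Bayes-Optimal Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a graph must be read to classify one node almost optimally? We answer this question for the sparse two-class contextual stochastic block model with Gaussian features. Let $Q(\varepsilon)$ be the least expected number of nodes that an adaptive algorithm must read to come within $\varepsilon$ of the Bayes risk. We identify an exponent $\kappa\in(0,2)$, determined by the confidence of the nodes along a path, such that

$$Q(\varepsilon)=\varepsilon^{-\max\left\{0,\ \frac{3\kappa-2}{4-2\kappa}\right\}}\quad\text{up to powers of }\log(1/\varepsilon).$$

This holds at every supercritical degree and every signal strength, under homophily or heterophily. The optimum is attained by applying the confidence gate of Mowst (Zeng et al., 2024) recursively inside the neighborhood. Fixed-depth networks are always polynomially more expensive, and so are early-exit cascades whenever $\kappa\ge 2/3$. We also characterize when neighborhood explosion disappears entirely. The exact Bayes decision has finite expected cost if and only if $\kappa<1/2$ and belief propagation forgets its boundary conditions.

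| Regime | Optimal cost $Q(\varepsilon)$, with $L=\log(1/\varepsilon)$ |
|---|---|
| $\kappa<1/2$, uniqueness (§2.4) | bounded, even at $\varepsilon=0$ |
| $1/2\le\kappa<2/3$, uniqueness | unbounded, $L^{2-1/\kappa+o(1)}$ |
| all other cases with $\kappa\le 2/3$ | $L^{\Theta(1)}$ |
| $\kappa>2/3$ | $\varepsilon^{-(3\kappa-2)/(4-2\kappa)}L^{\pm O(1)}$ |

**Table 1:** Overview of the results. All four regimes occur (§3).

## 1 Introduction

The cost of a Graph Neural Network (GNN) on one target node is governed by the size of its receptive field, which grows exponentially with depth. Zeng et al. (2024) observe that many targets do not need this effort. Their model, Mowst, first runs a weak expert and calls a strong one only when the weak prediction has low confidence. They also propose a chain of progressively deeper experts, and ask on which graphs such gating is most effective.

Behind this design is a question that does not depend on the architecture: what is the smallest possible cost of a given accuracy, and does confidence gating attain it? The sparse contextual stochastic block model (CSBM) is a natural place to ask, because its optimal accuracy is understood. Belief propagation (BP) on large neighborhoods is asymptotically optimal (Yu & Polyanskiy, 2022), and recent work measures what each additional layer is worth (Baranwal, 2026). Depth, however, does not determine cost. An algorithm can stop early on one target, and on another it can follow a few long paths while ignoring most nearby nodes.

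**Contributions.** We determine the cost of accuracy over all adaptive algorithms.

1. We find $Q(\varepsilon)$ up to logarithmic factors, and attain it with a recursive form of Mowst (Theorem 2.3).
2. We give a necessary and sufficient condition for exact Bayes-optimal classification at finite expected cost, and find the sublogarithmic growth rate just beyond that threshold (Theorem 2.4).
3. We show that the recursion is needed. Whenever the optimal cost is polynomial, every cascade of progressively deeper experts has a strictly larger exponent (Theorem 2.5).

One consequence is that cost is not monotone in the degree. With the edge and feature signals fixed, polynomial cost can occur only in a bounded window of degrees (§3).

## 2 Recursive Mowst

§2.1 sets up the problem and §2.2 describes the algorithm. §2.3 and §2.4 give its optimality, and §2.5 compares it with depth cascades. All proofs are in Appendix A.

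**Notations.** In a tree $\mathcal T$ with root $o$, node $v$ has depth $|v|$, set of children $\mathrm{ch}(v)$, and $\deg v=|\mathrm{ch}(v)|$. The branch $\mathcal T_v$ consists of $v$ and its descendants, with their features. We write $w\preceq u$ if $u\in\mathcal T_w$, and $u\wedge u'$ for the last common ancestor. The set $A^{+k}$ consists of $A$ and all nodes at most $k$ levels below a node of $A$. Throughout, $L=\log(1/\varepsilon)$ and $\varepsilon$ is sufficiently small. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the model parameters.

### 2.1 Data and cost model

We work on the local limit of the sparse CSBM, so the graph size tends to infinity before $\varepsilon\to0$. The target is the root of a Galton–Watson tree with Poisson$(d)$ offspring, $d>1$. Its label $y_o\in\{\pm1\}$ is uniform. Each child independently copies its parent's label with probability $(1+\theta)/2$. Node $v$ has the feature

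$$x_v=\mu y_v+\sqrt\mu\,\xi_v,\qquad \xi_v\ \text{i.i.d. }N(0,1),\quad \mu>0.$$

Gaussian vector features with a common covariance reduce to this form by projection. We take $0<\theta<1$. The heterophilous case $-1<\theta<0$ is equivalent, by negating labels and features on odd levels.

**Experts.** Let $f(t)=\operatorname{artanh}(\theta\tanh t)$. The $m$-round BP expert computes

$$H_v^{(m)}=x_v+\sum_{w\in \mathrm{ch}(v)}f\big(H_w^{(m-1)}\big),\qquad H_v^{(0)}=0. \tag{1}$$

Thus $H^{(1)}$ uses only the node's own feature. By martingale convergence, $H_v^{(m)}\to H_v$, where $\tanh H_v$ is the posterior mean of $y_v$ given $\mathcal T_v$. Put $M=\tanh H_o$. The Bayes decision is $\operatorname{sgn}M$, and a prediction $\hat y$ has excess risk $\mathbb E[\,|M|;\ \hat y\ne\operatorname{sgn}M\,]$.

**Cost.** Reading a node reveals its feature and its list of children. An algorithm first reads $o$, and may then read any child of a node it has read. It knows $(d,\theta,\mu)$ and may use randomness and unlimited computation. We define $Q(\varepsilon)$ as the infimum of the expected number of nodes read, over all algorithms with excess risk at most $\varepsilon$.

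### 2.2 Confidence along a path

Mowst measures confidence by an increasing function of the dispersion of a prediction. The slope of the BP message singles out one such function:

$$f'(t)=\theta\,\big(1-C(t)\big),\qquad C(t)=\frac{(1-\theta^2)\tanh^2t}{1-\theta^2\tanh^2t}.$$

A confident node therefore screens its descendants from the target.

**Definition 2.1.** The *influence* of $u$ is

$$I_u=\frac{\partial H_o}{\partial x_u}=\prod_{o\prec v\preceq u}\theta\big(1-C(H_v)\big).$$

For $s\ge0$, let $z_n(s)=\mathbb E\sum_{|u|=n}I_u^s$ and $\rho(s)=\lim_n z_n(s)^{1/n}$.

**Proposition 2.2.** *The limit $\rho$ exists and is continuous and strictly decreasing. The equation $\rho(\kappa)=1$ has a unique solution, and $0<\kappa<2$.*

The true influences depend on the whole tree, so the algorithm estimates them with a weak expert. Fix $\Lambda\ge2$, and define the *shallow gate* and its path weights by

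$$g_v=\theta\big(1-C(H_v^{(\Lambda)})\big),\qquad W_u=\prod_{o\prec v\preceq u}g_v,\qquad A(\eta)=\{u:W_u\ge\eta\}.$$

Weights decrease along paths, so a search from the root finds $A(\eta)$ by reading $A(\eta)^{+\Lambda}$.

> **Algorithm 1: Recursive Mowst inference**
>
> For $k=0,1,\dots,k_*$:
>
> 1. Set $\eta_k=2^{-k}$ and read $S_k=A(\eta_k)^{+\Lambda}$.
> 2. Run BP on $S_k$ to obtain the posterior mean $M_k$ of $y_o$.
> 3. Set $r_k=c_1\eta_k\min\{|S_k|,\sqrt{L|S_k|}\}$.
> 4. If $|M_k|>r_k$ or $k=k_*$, return $\operatorname{sgn}M_k$.

Here $c_1$ is a constant fixed in the proof. Confidence enters twice. At the target it decides when to stop, and at the other nodes it decides where to look.

### 2.3 Optimal computation cost

Set $\beta=\kappa/(2-\kappa)$ and $\alpha=\max\{0,\beta-\tfrac12\}$.

**Theorem 2.3.** *For all $d>1$, $\theta\in(0,1)$ and $\mu>0$,*

$$\varepsilon^{-\alpha}L^{-O(1)}\le Q(\varepsilon)\le\varepsilon^{-\alpha}L^{O(1)}.$$

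*Algorithm 1 attains the upper bound with $\Lambda=O(\log L)$ and $k_*=O(L)$. The lower bound holds even if the tree's shape is free and features may be read in any order.*

The upper bound also holds for the expected number of arithmetic operations.

**Intuition.** About $\eta^{-\kappa}$ nodes have influence at least $\eta$. After reading them, the remaining evidence behaves like $\eta^{-\kappa}$ centered terms of size $\eta$, with total size $\eta^{1-\kappa/2}$. A comparable fraction of targets is still undecided, so scale $\eta$ costs $\eta^{1-3\kappa/2}$ on average. These costs are summable exactly when $\kappa<2/3$. The last scale needed is $\eta^{2-\kappa}\approx\varepsilon$.

### 2.4 Exact decisions at finite cost

Let $H_v^{(m,\pm)}$ be given by (1) with $H^{(0,\pm)}=\pm\infty$. These converge monotonically to limits $H_v^-\le H_v\le H_v^+$. We say that *uniqueness* holds if $H_o^+=H_o^-$ almost surely. The *cautious gate* is

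$$\bar g_v=\max\big\{f'(t):H_v^{(\Lambda,-)}\le t\le H_v^{(\Lambda,+)}\big\}.$$

It uses the lowest confidence consistent with what the weak expert has seen.

**Theorem 2.4.** *We have $Q(0)<\infty$ if and only if uniqueness holds and $\kappa<1/2$. In all other cases $Q(\varepsilon)\to\infty$. More precisely:*

- *(a) If uniqueness fails, then $Q(\varepsilon)\gtrsim L$.*
- *(b) If $\kappa=1/2$, then $Q(\varepsilon)\gtrsim\log L$. If $1/2<\kappa\le2/3$, then $Q(\varepsilon)\gtrsim L^{2-1/\kappa}$.*
- *(c) If uniqueness holds and $1/2\le\kappa<2/3$, then $Q(\varepsilon)=L^{2-1/\kappa+o(1)}$.*

The upper bounds use Algorithm 1 with the cautious gate and constant $\Lambda$. The threshold is lower than $2/3$ because an exact algorithm cannot rely on cancellation. Its uncertainty at scale $\eta$ is $\eta^{1-\kappa}$, so that scale costs $\eta^{1-2\kappa}$.

### 2.5 Mixture of progressively deeper experts

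A *depth cascade* is an algorithm that reads a node only after reading all nodes of smaller depth. This covers the many-expert Mowst whose $i$-th expert is a full $i$-hop GNN, with any architectures, weights and gates. A *fixed-depth* algorithm reads a full ball whose radius depends only on $\varepsilon$ and the model.

**Theorem 2.5.** *There is $\beta'>\beta$ such that, at excess risk $\varepsilon$, every fixed-depth algorithm has expected cost at least $\varepsilon^{-\beta'}$, and every depth cascade has expected cost at least $\varepsilon^{-(\beta'-1/2)}$.*

## 3 Case Studies

The next result relates $\kappa$ and uniqueness to the data. Let $q_\mu=\mathbb E\tanh^2x_o$.

**Proposition 3.1.**

- *(a) Always $\kappa\le\log d/\log(1/\theta)$. If $d\theta^2<1$, then $\kappa$ tends to this bound as $\mu\to0$. If $d\theta<1$, uniqueness holds.*
- *(b) For a constant $c_\theta$ depending only on $\theta$, we have $\kappa\le\log d/(\mu+d\theta^2q_\mu-c_\theta)$ whenever the denominator is at least $2\log d$.*
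- *(c) With the other parameters fixed, uniqueness holds for all large $\mu$ and fails for all large $d$.*

**Rich self-features.** For any degree and edge signal, sufficiently strong features make the exact Bayes decision available at finite expected cost.

**Weak self-features.** Take $d=2$ and $\mu$ small. The cost is bounded at $\theta=0.2$, unbounded but sublogarithmic at $\theta=0.3$, and polynomial with exponent near $1/2$ at $\theta=0.5$. The exponent is arbitrarily large when $d\theta^2$ is close to $1$ from below and $\mu$ is small.

**Large degree.** For fixed $\theta$ and $\mu$, we have $\kappa=O(\log d/d)$. The cost is therefore $L^{\Theta(1)}$ at every sufficiently large degree.

## 4 Related Work

**Gating and adaptive depth.** The confidence gate and the products of $1-C$ come from Zeng et al. (2024), where the product runs over experts at one node. Per-node depth is also used by Spinelli et al. (2021) and Abbahaddou et al. (2025). These works do not compare their cost with the best possible.

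**Inference on the sparse CSBM.** The CSBM is due to Deshpande et al. (2018), and Baranwal et al. (2023) study message passing on its tree limit. Yu & Polyanskiy (2022) prove that local BP is asymptotically optimal under side information. The closest work on cost is Baranwal (2026). It gives logarithmic depth bounds for a linearized classifier and studies the faster saturation of BP numerically. Basu et al. (2026) study adaptive queries for recovering all labels at logarithmic degree. We know of no earlier matching bounds on the adaptive cost of approaching the Bayes risk in this model.

**Focused inference.** Chechetka & Guestrin (2010) prioritize BP updates by their sensitivity along paths to a query variable. Anytime BP propagates interval bounds (de Salvo Braz et al., 2009). Refining only near a decision boundary is familiar from nested simulation (Broadie et al., 2011). Algorithm 1 combines these ideas.

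**Proof techniques.** Our proof that $\kappa<2$ uses an infinitesimal form of the stringy tree lemma (Evans et al., 2000), following its use by Yu & Polyanskiy (2022). The counting lemma adapts Malthusian estimates for branching processes (Nerman, 1981) to dependent weights. The integration by parts is in the spirit of O'Donnell & Servedio (2007), and the electrical comparison is in the spirit of Pemantle & Peres (2010). Non-uniqueness is a known obstruction to finitary coding (van den Berg & Steif, 1999).

## 5 Conclusion

On the sparse Gaussian CSBM, the decay of $\prod\theta(1-C)$ along paths determines the cost of accuracy. A confidence gate applied at every visited node is optimal up to logarithmic factors, while gating only the depth can lose a polynomial factor. Natural next questions are the extension to many classes, and whether training can find the optimal gate.

## A Proof and Derivation

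### A.1 Conventions

Put $J=\operatorname{artanh}\theta$ and $K=e^{2J/(1-\theta)}$. Since $f'(t)=\sinh2J/(\cosh2J+\cosh2t)$,

$$|f|\le J,\qquad 0<f'\le\theta,\qquad |(\log f')'|\le2. \tag{2}$$

For an ancestor-closed set $S$, let $H_v^S$ be the BP field with all messages from outside $S$ set to zero. Then $\tanh H_o^S$ is the posterior mean given the features in $S$, also when $S$ is chosen adaptively. The shape of the tree carries no information about the labels, and we include it in every martingale filtration.

The Gaussian density of $x_o$ gives two estimates. If $Z,r\ge0$ and $F$ are jointly independent of $\xi_o$, then

$$\mathbb E\big[Z;\ |\tanh(x_o+F)|\le r\big]\lesssim\mathbb E[Zr]. \tag{3}$$

If an event $\mathcal E$ does not involve $x_o$ and forces $\deg o\lesssim1$, then

$$\mathbb P(\mathcal E,\ |H_o|<\sigma)\gtrsim\sigma\,\mathbb P(\mathcal E)\qquad(0<\sigma\le1). \tag{4}$$

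Call a function of a branch *even* if it is unchanged when all its features are negated. Its law does not depend on the label above the branch. Given $y_w$, the branches at $w$ form a Poisson process. The Mecke formula (Last & Penrose, 2017) therefore gives

$$\mathbb E\sum_w\ \sum_{\substack{v_1,\dots,v_j\in\mathrm{ch}(w)\\ \text{distinct}}}\Psi(\mathcal T^-,w,\mathcal T_{v_1},\dots,\mathcal T_{v_j})=d^j\,\mathbb E\sum_w\Psi(\mathcal T,w,\mathcal T^1,\dots,\mathcal T^j). \tag{5}$$

Here $\Psi\ge0$ is even in each of its last $j$ arguments, $\mathcal T^-$ is the tree with those branches deleted, and the $\mathcal T^i$ are independent copies of $\mathcal T$.

We also use the path form of the Mecke formula. It writes $\mathbb E\sum_{|u|=n}$ as $d^n$ times an expectation over a path $u_0,\dots,u_n$ with Markov labels, where each $u_i$ carries Poisson$(d)$ ordinary *side branches*.

### A.2 Proofs related to the exponent

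A *gate* is an even function $g_v=g(\mathcal T_v)\in(0,\theta]$ such that deleting one branch below $w$ changes $W_w=\prod_{o\prec v\preceq w}g_v$ by a factor in $[1/K,K]$. Both $f'(H_v)$ and $\bar g_v$ are gates. Indeed, deleting a child branch of a node $j$ levels below $v$ changes $H_v$ and $H_v^{(\Lambda,\pm)}$ by at most $J\theta^j$, and (2) applies.

**Lemma A.1.** *For any gate, define $z_n,\rho,\kappa$ using $W$ in place of $I$. These are well defined, $\rho$ is continuous and strictly decreasing, and $\kappa>0$. For $0<\eta\le1$ and fixed $k\ge0$:*

1. $K^{-s}\rho(s)^n\le z_n(s)\le K^s\rho(s)^n$.
2. $\mathbb E|A(\eta)|\asymp\eta^{-\kappa}$.
3. $\mathbb E|A(\eta)^{+k}|^2\lesssim\eta^{-2\kappa}$.
4. *If $\kappa<1$, then* $\mathbb E\sum_{u,u'\in A(\eta)}W_{u\wedge u'}^{-1}\lesssim\eta^{-1-\kappa}$.

*Proof.* For $u\succ w$, the ratio $W_u/W_w$ is an even function of the branch at $w$ containing $u$. By (5), that branch can be detached at the price of a factor $K$ in $W_w$. The ratios then have the same mean counting measure as the weights of the non-root nodes, by (5) at $w=o$.

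*Part 1.* Detaching at depth $n$ gives $K^{-s}z_nz_m\le z_{n+m}\le K^sz_nz_m$. Apply Fekete's lemma to $K^{s}z_n$ and to $K^{-s}z_n$. The resulting bounds make $z_n^{1/n}$ converge locally uniformly, so $\rho$ is continuous. Finally, $\rho(0)=d>1$ and $0<\rho(s+t)\le\theta^t\rho(s)$.

*Part 2.* Note that $z_n(\kappa)\asymp1$. Choose $m$ with $\theta^{m-1}<\eta/K$. Multiplying the term of $w$ by $z_{m-|w|}(\kappa)$ and applying (5) gives

$$\mathbb E\sum_wW_w^\kappa\mathbf 1\{\eta\le W_w\le2\eta\}\lesssim\mathbb E\sum_{|u|=m}W_u^\kappa\,\#\{w\prec u:\eta/K\le W_w\le2K\eta\}\lesssim1.$$

The count is bounded because each step multiplies the weight by at most $\theta$. Summing over dyadic ranges proves the upper bound.

Every path to depth $m$ leaves $A(\eta)$ through some node $v$ with $W_v<\eta$. Hence

$$1\lesssim z_m(\kappa)\le\eta^\kappa\,\mathbb E\sum_{w\in A(\eta)}\sum_{v\in\mathrm{ch}(w)}\sum_{u\succeq v,\,|u|=m}(W_u/W_v)^\kappa\lesssim\eta^\kappa\,\mathbb E|A(\eta/K)|.$$

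Together with $o\in A(\eta)$, this proves the lower bound.

*Part 3.* By (5) and Part 2, $\mathbb E|A(\eta)^{+k}|\lesssim\eta^{-\kappa}$ for all $\eta>0$. Let $\widetilde W_u$ be the weight of the ancestor $k$ levels above $u$, or $1$ if $|u|\le k$. Then $A(\eta)^{+k}=\{\widetilde W_u\ge\eta\}$. For $w\preceq u$, the value $\widetilde W_u$ is at most $\widetilde W_w$ times the corresponding quantity computed with $w$ as root.

Group the pairs $(u,u')$ by $w=u\wedge u'$, and detach the at most two branches at $w$ containing them. After detaching, we need $\widetilde W_w\ge\eta/K^2$, and each branch contributes $O((\widetilde W_w/\eta)^\kappa)$ in expectation. Thus

$$\mathbb E|A(\eta)^{+k}|^2\lesssim\mathbb E\sum_{w:\widetilde W_w\ge\eta/K^2}(\widetilde W_w/\eta)^{2\kappa}\lesssim\eta^{-2\kappa}\sum_nz_n(2\kappa)\lesssim\eta^{-2\kappa}.$$

*Part 4.* The same argument with $k=0$ gives the bound $\eta^{-2\kappa}\mathbb E\sum_{w\in A(\eta/K^2)}W_w^{2\kappa-1}$, up to a constant. By Part 2 and a dyadic decomposition, the expectation is $O(\eta^{\kappa-1})$. ∎

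From now on, $z_n,\rho,\kappa$ refer to the true influences.

#### Proof of Proposition 2.2

Only $\rho(2)<1$ remains to be shown. Call $X$ a *score* for a uniform sign $y$ if $(y,X)$ and $(-y,-X)$ have the same law and $\mathbb E[y\mid X]=\tanh X$. Sums of conditionally independent scores are scores. Both $x_o$ and the messages $f(H_v)$, $v\in\mathrm{ch}(o)$, are scores for $y_o$. Define a nonnegative symmetric measure and a Markov kernel by

$$\nu_X(dt)=\cosh^2t\ \mathbb E[\tanh X;X>t]\,dt,\qquad P_X\varphi(t)=\mathbb E\Big[\frac{\cosh(t+X)}{\cosh t\cosh X}\,\varphi(t+X)\Big].$$

For conditionally independent scores $X,Y$, the kernel $P_Y$ is the conditional law of $X+Y$ given $X$, and $P_XP_Y=P_{X+Y}$. We claim that

$$\nu_{X+Y}\ge\nu_XP_Y+\nu_YP_X. \tag{6}$$

Both sides are bilinear in the laws of $|X|$ and $|Y|$. So assume that $|X|=a\ge b=|Y|$ are constant. Divide the densities at $t>0$ by $\cosh t/(4\cosh a\cosh b)$.

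- For $t<a-b$, both sides equal $2\sinh a\cosh b\cosh t$.
- For $a-b<t<a+b$, the left side is $\sinh(a+b)\cosh t$ and the right side is $\sinh a\cosh(t-b)+\sinh b\cosh(t-a)$. The difference is $2\sinh a\sinh b\sinh t\ge0$.
- For $t>a+b$, both sides vanish.

This proves (6).

Write $H=H_o$. The identity $\theta\cosh^2f(t)=f'(t)\cosh^2t$ shows that $\nu_{f(H)}$ is the image of $f'^2\nu_H$ under $f$. Define a positive operator on measures by

$$\int\varphi\,d(\mathcal L\nu)=d\int f'(t)^2\,(P_H\varphi)(f(t))\,\nu(dt).$$

Apply (6) repeatedly to $H=x_o+\sum_vf(H_v)$, and average over the Poisson degree. This gives

$$\nu_H\ge\nu_{x_o}P_{H-x_o}+\mathcal L\nu_H. \tag{7}$$

The density of $\nu_{x_o}$ relative to the law of $x_o$ is positive and continuous. It is asymptotic to $\mu\cosh^2t/|t|$ as $|t|\to\infty$, so it is at least some $c>0$.

Let $\lambda_n=\mathbb E[\sum_{|u|=n}I_u^2;\ H\in\cdot\,]$. The first term on the right of (7) is at least $c\lambda_0$, and the Mecke formula at the root gives $\lambda_{n+1}=\mathcal L\lambda_n$. Iterating (7) yields $\nu_H\ge c\sum_n\lambda_n$. Therefore

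$$\sum_{n\ge1}z_n(2)=d\sum_{n\ge0}\int f'^2\,d\lambda_n\le\frac dc\int f'(t)^2\cosh^2t\,dt<\infty.$$

By Lemma A.1(1), $\rho(2)<1$. ∎

### A.3 Proofs related to the weak expert

Let $\chi_1,\dots,\chi_n\ge0$ be bounded even functions. For a node $u$ with path $u_0,\dots,u_n=u$, let $e_u$ be the sum of $\chi_i$ over the side branches of $u_i$, summed over $1\le i\le n$.

**Lemma A.2.** *If $s>\kappa$, there are $q>1$ and $\delta>0$, depending only on $s$ and the model, such that for all $t\ge0$,*

$$\mathbb E\sum_{|u|=n}I_u^se^{te_u}\lesssim\exp\Big(-\delta n+\frac dq\sum_{i=1}^n\mathbb E[e^{tq\chi_i}-1]\Big).$$

*Proof.* Choose $p>1$ so close to $1$ that $\rho(sp)^{1/p}d^{1/q}<1$, where $1/p+1/q=1$. The path formula gives

$$\mathbb E\sum_{|u|=n}e^{tqe_u}=d^n\prod_i\exp\big(d\,\mathbb E[e^{tq\chi_i}-1]\big).$$

Apply Hölder's inequality and Lemma A.1(1). ∎

An *exploration* is an increasing sequence of ancestor-closed sets $S^j$. Each step reveals a node or a whole branch, chosen from past observations.

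**Lemma A.3.** *There is $\Lambda=O(\log L)$ with the following property. For any given exploration, with probability at least $1-e^{-L^2/2}$, every node $w$ with $|w|\le L^{3/2}$ satisfies:*

1. $|\{w\}^{+\Lambda}|\le L^{O(1)}$.
2. $|H_w-H_w^{(\Lambda)}|\le1/L$.
3. $|H_w^{S^j}-H_w^{(\Lambda)}|\le1/L$ *whenever* $S^j\supseteq\{w\}^{+(\Lambda-1)}$.

*Proof.* Let $\Delta_m(\mathcal T)=|f(H_o)-f(H_o^{(m)})|$. This is even, is at most $2J$, and tends to $0$ almost surely.

*Step 1: mean error.* Reveal all features up to depth $n$. Then reveal the descendants of each node $u$ at depth $n$, taking these nodes in lexicographic order.

At the step for $u$, each side branch $\mathcal T_v$ of $u_i$ has field $H_v$ or $H_v^{(n-i)}$. Take $\chi_i=\Delta_{n-i}$. By (2), the errors in the fields at $u_1,\dots,u_n$ sum to at most $e_u/(1-\theta)$ throughout this step. The field at $u$ moves by at most $e_u$. So the root's posterior mean moves by at most $e_uI_u\exp(2e_u/(1-\theta))$.

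These moves are martingale differences, hence orthogonal. Apply Lemma A.2 with $s=2$ and $t=2+4/(1-\theta)$. The sum over $i$ there is $o(n)$ by bounded convergence. Therefore $\mathbb E\Delta_m\lesssim e^{-cm}$ for some $c>0$.

*Step 2: tails.* If $Y\ge0$ is even, then

$$\mathbb Ee^Y-1\le2(2d)^{-k}\quad\Longrightarrow\quad\mathbb E\exp\sum_{|u|=k}Y(\mathcal T_u)\le3. \tag{8}$$

Indeed, each generation maps the excess $a$ over $1$ to $e^{da}-1$, which is at most $2da$ while $da\le1$.

Taking $Y=(2d)^{-k}$ shows that generation $k$ has at most $L^2(2d)^k$ nodes, except with probability $3e^{-L^2}$.

Next, $\Delta_m(\mathcal T)\le\theta^k\sum_{|u|=k}\Delta_{m-k}(\mathcal T_u)$. By Step 1, (8) applies to $Y=\Delta_{m-k}$ when $m$ is large and $k$ is a small fixed fraction of $m$. Thus

$$\mathbb P(\Delta_m>\theta^{k/2})\le3\exp(-\theta^{-k/2}).$$

We can therefore choose $\Lambda=O(\log L)$ so that $\mathcal B_v=\{\Delta_{\Lambda-1}(\mathcal T_v)>L^{-4}\}$ has probability at most $e^{-L^4}$.

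*Step 3: adaptivity.* Fix a position $v$ in the tree and condition on its presence. Let $\mathbb P'$ be the law in which $y_v$ is independent of its parent's label. Then $\mathbb P\le2\mathbb P'$. For the exploration filtration $\mathcal F_j$,

$$\tanh H_v^{S^j}=\mathbb E'[\tanh H_v\mid\mathcal F_j].$$

Once the inputs of $H_v^{(\Lambda-1)}$ have been revealed, it follows that

$$|f(H_v^{S^j})-f(H_v^{(\Lambda-1)})|\lesssim L^{-4}+\mathbb P'(\mathcal B_v\mid\mathcal F_j).$$

By Doob's inequality, the last term stays below $L^{-4}$ for all $j$, except with $\mathbb P$-probability $2L^4e^{-L^4}$.

The expected number of nodes of depth at most $L^{3/2}+1$ is $e^{O(L^{3/2})}$. Take a union bound over them, and sum the message errors over the at most $2dL^2$ children of $w$. ∎

Put $\eta_{\min}=\varepsilon^{2/(2-\kappa)}$. Nodes whose shallow weight or influence is at least $\eta_{\min}$ have depth $O(L)$. On the event of Lemma A.3, (2) gives $W_u\asymp I_u$ for all such nodes. By Lemma A.1(3), the shallow gate therefore satisfies

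$$\mathbb E|A(\eta)^{+\Lambda}|^2\le L^{O(1)}\eta^{-2\kappa}\qquad(\eta_{\min}\le\eta\le1). \tag{9}$$

The exceptional event is negligible by Cauchy–Schwarz, since the size of a ball of radius $O(L)$ has fourth moment $e^{O(L)}$.

### A.4 Proofs of the upper bounds

#### Upper bound in Theorem 2.3

Define $S_k$ and $M_k$ whether or not stage $k$ is reached, and suppose $\eta_k\ge\eta_{\min}$. Starting from $S_k$, reveal one at a time the branches $\mathcal T_v$ with $v\in A(\eta_k)^{+2}\setminus A(\eta_k)^{+1}$. This takes at most $|S_k|$ steps and reveals the whole tree. The root's posterior mean is a martingale from $M_k$ to $M$.

Stop this martingale when some field on $A(\eta_k)^{+1}$ differs from its shallow value by more than $1/L$. Before stopping, a step changes the message into a node $u$ with $W_u<\eta_k$ by at most $2J$. It moves the field $j$ levels above $u$ by at most $2J\theta^j$. By (2), the martingale moves by at most

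$$2JK^2e^{2|u|/L}W_u\le c_0\eta_k$$

for a constant $c_0$. Set $c_1=2c_0$. The triangle inequality, Azuma's inequality and Lemma A.3 give

$$\mathbb P(|M-M_k|>r_k)\le2\varepsilon^2+e^{-L^2/2}. \tag{10}$$

**Risk.** Outside these events, an early exit returns $\operatorname{sgn}M$, and the last stage errs only if $|M|\le r_{k_*}$. Neither $S_k$ nor $r_k$ involves $x_o$. By (3), the excess risk is

$$\lesssim\mathbb Er_{k_*}^2+(k_*+1)\varepsilon^2\lesssim L\eta_{k_*}^2\mathbb E|S_{k_*}|+(k_*+1)\varepsilon^2. \tag{11}$$

By (9), the risk is at most $\varepsilon$ if $\eta_{k_*}^{2-\kappa}\asymp\varepsilon L^{-B}$ for a large constant $B$.

**Cost.** Stage $k+1$ is reached only if $|M_k|\le r_k$. By (3), the expected sum of $|S_k|$ over the stages reached is

$$\lesssim\mathbb E|S_0|+\sum_{k<k_*}\eta_k\min\Big\{\mathbb E|S_{k+1}|^2,\ \sqrt L\,\big(\mathbb E|S_{k+1}|^2\big)^{3/4}\Big\}. \tag{12}$$

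By (9), this is at most $L^{O(1)}\sum_{k\le k_*}\eta_k^{1-3\kappa/2}\le L^{O(1)}\varepsilon^{-\alpha}$. A stage takes $O(\Lambda|S_k|)$ arithmetic operations, counting an evaluation of $f$ or $f'$ as one. ∎

#### Upper bounds in Theorem 2.4

Assume uniqueness and fix $s\in(\kappa,2)$. Let

$$\omega_m(\mathcal T)=f(H_o^{(m,+)})-f(H_o^{(m,-)}),\qquad \chi=\sum_{j<\Lambda}\theta^j\omega_{\Lambda-1-j}.$$

Then $\chi$ is even, is at most $2J/(1-\theta)$, and tends to $0$ almost surely as $\Lambda\to\infty$.

Take $\chi_i=\chi$ and unroll (1) along the path to a node $u$ at depth $n$. This gives

$$\sum_{i=1}^n\big(H_{u_i}^{(\Lambda,+)}-H_{u_i}^{(\Lambda,-)}\big)\le e_u+2Jn\theta^{\Lambda-1}.$$

By (2), the cautious weights satisfy $W_u\le I_u\exp(2e_u+4Jn\theta^{\Lambda-1})$. For a large constant $\Lambda$, Lemma A.2 shows that $\mathbb E\sum_{|u|=n}W_u^s$ decays exponentially. The cautious gate thus has exponent less than $s$, and Lemma A.1(3) gives $\mathbb E|S_k|^2\lesssim\eta_k^{-2s}$.

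In the martingale above, every field on $A(\eta_k)^{+1}$ now stays within the interval defining its gate. Each step is therefore at most $2J\eta_k$, with no stopping needed. So (10)–(12) hold with $c_0=2J$.

If $\kappa<1/2$, take $s<1/2$, $k_*=\infty$ and $r_k=c_1\eta_k|S_k|$. Every exit is correct, and the expected cost is $\lesssim\sum_k\eta_k^{1-2s}<\infty$. In particular, the algorithm stops almost surely. Hence $Q(0)<\infty$.

If $1/2\le\kappa<2/3$, take $s<2/3$ and choose $k_*=O(L)$ to make the risk in (11) at most $\varepsilon$. Splitting (12) at $\eta_k^{-s}=L$ gives

$$Q(\varepsilon)\lesssim\sum_k\min\{\eta_k^{1-2s},\sqrt L\,\eta_k^{1-3s/2}\}\lesssim L^{2-1/s}.$$

Finally, let $s\downarrow\kappa$. ∎

### A.5 Proofs of the polynomial lower bounds

The following lemma will show that most influential nodes lie too deep for a cascade to reach cheaply.

**Lemma A.4.** $\rho(\kappa/2)<\sqrt d$.

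*Proof.* By the path formula, $z_n(s)=d^n\mathbb E\Pi^s$, where

$$\Pi=\prod_{i=1}^nf'(h_i),\qquad h_i=b_i+f(h_{i+1}),\qquad h_{n+1}=0.$$

Here $b_i$ is the feature of $u_i$ plus its side messages. The $|b_i|$ are i.i.d. copies of $|H_o|$.

Fix $t>J$ and put $p=\mathbb P(|H_o|>t)>0$. Cutting the path just above $u_i$ changes the product over $j<i$ by a factor at most $K$. By evenness, this cut product, $|b_i|$, and the product over $j>i$ are independent. Since $z_m(\kappa)\asymp1$,

$$\mathbb E[\Pi^\kappa;|b_i|>t]\lesssim p\,f'(t-J)^\kappa d^{-n}.$$

Let $\mathcal B$ be the event that at least $pn/2$ indices have $|b_i|>t$. Summing over $i$ gives $\mathbb E[\Pi^\kappa;\mathcal B]\lesssim f'(t-J)^\kappa d^{-n}$. Cauchy–Schwarz on $\mathcal B$ and on its complement yields

$$d^{-n/2}z_n(\kappa/2)\lesssim f'(t-J)^{\kappa/2}+\mathbb P(\mathcal B^c)^{1/2}.$$

Take $t$ large and then $n$ large. By the law of large numbers, the left side becomes less than $K^{-\kappa/2}$. Now use Lemma A.1(1). ∎

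#### Lower bound in Theorem 2.3, and Theorem 2.5

Fix an algorithm with excess risk at most $\varepsilon$, read set $S$ and output $\hat y$. It may know the shape and read in any order. Put $\sigma=\sqrt\varepsilon$, and define $\eta$ by $\eta^{2-\kappa}=\varepsilon L^B$. The constant $B$ is chosen last, and the exponents written $O(1)$ do not depend on it. Call $u$ *influential* if $I_u\ge\eta$.

**A level with many influential nodes.** By Lemma A.4, choose $\delta>0$ with $(1+\delta)\log_d\rho(\kappa/2)<1/2$. Set $\ell_0=\lfloor(1+\delta)\kappa\log_d(1/\eta)\rfloor$. The expected number of influential nodes of depth at most $\ell_0$ is at most

$$\eta^{-\kappa/2}\sum_{n\le\ell_0}z_n(\kappa/2)=o(\eta^{-\kappa}).$$

Consequently, for a small constant $c>0$, the following hold together with probability $\gtrsim1$:

- At least $c\eta^{-\kappa}$ influential nodes are deeper than $\ell_0$, and $\deg o\lesssim1$.
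- Level $\ell_0$ has at least $d^{\ell_0}/\ell_0$ nodes.
- For the shallow gate, $A(c\eta)^{+\Lambda}$ contains all influential nodes and has size at most $\bar n=L^{O(1)}\eta^{-\kappa}$.

The first item has probability $\gtrsim1$ by Lemma A.1(2,3) and the Paley–Zygmund inequality. For the second, the Kesten–Stigum theorem says that the size of generation $n$, divided by $d^n$, has a positive limit almost surely on survival (Lyons & Peres, 2016). So the probability that level $\ell_0$ is nonempty but too small tends to $0$. The third item has probability $1-o(1)$ by Lemma A.3, (9) and Markov's inequality.

None of the three items involves $x_o$. Influential nodes occupy $O(L)$ levels. Hence there are a deterministic level $\ell>\ell_0$ and a subevent $\mathcal E$, not involving $x_o$ and with $\mathbb P(\mathcal E)\gtrsim1/L$, on which level $\ell$ has at least $n\asymp\eta^{-\kappa}/L$ influential nodes.

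**Integration by parts in the unread features.** Let $V$ be level $\ell$ of $A(c\eta)^{+\Lambda}$, replaced by the empty set if it has more than $\bar n$ nodes. Membership is decided by the shallow weights at depth $\ell-\Lambda$. So $V$ depends only on the shape and the features above level $\ell$. Put $U=V\setminus S$.

Condition on the shape, the labels, the algorithm's randomness, all features off level $\ell$, and everything the algorithm has read. Then $U$ and $\hat y$ are fixed, and $(\xi_u)_{u\in U}$ are independent standard Gaussians.

Let $\phi$ equal $1$ on $(-\infty,-1]$, equal $0$ on $[1,\infty)$, and be linear in between. Put $\Phi=\phi(\hat yH_o/\sigma)$. Since $\partial H_o/\partial\xi_u=\sqrt\mu\,I_u$, Gaussian integration by parts gives

$$\frac{\sqrt\mu}{2\sigma}\,\mathbb E\Big[\sum_{u\in U}I_u;\ |H_o|<\sigma\Big]=-\mathbb E\Big[\hat y\,\Phi\sum_{u\in U}\xi_u\Big]. \tag{13}$$

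By (3) and the risk bound,

$$\mathbb P(\Phi>0)\le\mathbb P(|H_o|<\sigma)+\varepsilon/\tanh\sigma\lesssim\sigma.$$

The sum of the $\xi_u$ is conditionally Gaussian with variance at most $\bar n$. Truncating it at $\sqrt{2\bar nL}$ bounds the right side of (13) by $O(\sigma\sqrt{\bar nL})$.

Let $\mathcal R$ be the event that the algorithm reads at least $n/2$ nodes on level $\ell$. On $\mathcal E\setminus\mathcal R$ we have $\sum_{u\in U}I_u\ge n\eta/2$. All influences are positive, so (13) gives

$$\mathbb P(\mathcal E\setminus\mathcal R,\ |H_o|<\sigma)\lesssim\frac{\sigma^2\sqrt{\bar nL}}{n\eta}\le\sigma L^{O(1)-B/2}.$$

By (4), $\mathbb P(\mathcal E,\ |H_o|<\sigma)\gtrsim\sigma/L$. For large $B$ we conclude that

$$\mathbb P(\mathcal E\cap\mathcal R)\gtrsim\sigma/L.$$

**Conclusion.** Every algorithm satisfies $\mathbb E|S|\gtrsim n\sigma/L$, which is $\varepsilon^{1/2-\beta}$ up to a power of $L$. Together with $|S|\ge1$, this proves Theorem 2.3.

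On $\mathcal E\cap\mathcal R$, a depth cascade has read all of level $\ell_0$. Its cost is therefore $\gtrsim\sigma d^{\ell_0}/L^2$. A fixed-depth algorithm must have radius greater than $\ell_0$, so it costs at least $d^{\ell_0}$. Up to a power of $L$, we have $d^{\ell_0}=\varepsilon^{-(1+\delta)\beta}$. Theorem 2.5 follows with $\beta'=(1+\delta/2)\beta$. ∎

### A.6 Proofs of the lower bounds in Theorem 2.4

Fix an algorithm in the model of §2.1 with excess risk at most $\varepsilon$ and finite expected cost. Let $\partial S$ be the set of unread children of read nodes. For $u\in\partial S$, replace $x_u$ by $x_u-\hat y\,t_u$, where $t_u=1+2J\deg u$. This changes nothing that the algorithm has seen. Denote the resulting fields by $\widetilde H$.

**Lemma A.5.** *There is $c_2>0$ such that, for all $\sigma\ge L^{-2}$,*

$$\mathbb P\big(|S|\le c_2L,\ \hat y\widetilde H_o\le-\sigma\big)\lesssim L^{-2}.$$

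*Proof.* Let $\tau=\sum_{u\in\partial S}t_u^2$. Each read reveals a fresh Poisson degree, and the degrees on $\partial S$ are also fresh. So $\tau\mathbf 1\{|S|\le c_2L\}$ is stochastically dominated by a sum of Poisson$(dc_2L)$ independent copies of $(1+2J\deg o)^2$. For small $c_2$, this sum has mean at most $\mu L/4$ and fourth central moment $O(L^2)$. Hence

$$\mathbb P(|S|\le c_2L,\ \tau>\mu L/2)\lesssim L^{-2}.$$

Given the shape, the labels and the algorithm's run, the features on $\partial S$ are independent Gaussians of variance $\mu$. The likelihood ratio of the shift has second moment $e^{\tau/\mu}$. By Cauchy–Schwarz,

$$\mathbb P(\tau\le\mu L/2,\ \hat y\widetilde H_o\le-\sigma)\le\varepsilon^{-1/4}\,\mathbb P(\hat yH_o\le-\sigma)^{1/2}\le\frac{\varepsilon^{1/4}}{\sqrt{\tanh\sigma}}\lesssim L^{-2}.$$

Adding the two bounds proves the lemma. ∎

**Part (a).** Suppose uniqueness fails. The variables $H_o^\pm-x_o$ do not involve $x_o$, which has a positive density. So for some fixed $\sigma>0$, the event $\{H_o^-\le-\sigma,\ H_o^+\ge\sigma\}$ has probability $p>0$.

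For $u\in\partial S$ we have $|H_u^\pm-H_u|\le2J\deg u<t_u$. The fields $H^\pm$ satisfy the BP recursion, which is monotone. Thus $\widetilde H_o\le H_o^-$ if $\hat y=1$, and $\widetilde H_o\ge H_o^+$ if $\hat y=-1$. Lemma A.5 gives $\mathbb P(|S|>c_2L)\ge p-O(L^{-2})$, which proves (a).

**Part (b).** Put $D_w=|\widetilde H_w-H_w|$. All changes have the same sign, and $D_u\ge1$ on $\partial S$. By (2),

$$|f(t\pm D)-f(t)|\ge f'(t)\,\frac{1-e^{-2D}}2\ge f'(t)\,\frac D{1+2D}.$$

With $\gamma_w=I_wD_w$, it follows that

$$\gamma_w\ge\sum_{v\in\mathrm{ch}(w)}\Big(\frac1{\gamma_v}+\frac2{I_v}\Big)^{-1}\quad(w\in S),\qquad\gamma_u\ge I_u\quad(u\in\partial S).$$

Give the edge above $v$ resistance $3/I_v$. By the series and parallel laws, $D_o$ is at least the effective conductance from $o$ to $\partial S$. By Thomson's principle, $1/D_o$ is therefore at most the energy of any unit flow from $o$ to $\partial S$ (Lyons & Peres, 2016).

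Fix $1\le n\le c_2L$. Choose $\eta\asymp n^{-1/\kappa}$ so that $A=\{u:I_u\ge\eta\}$ has $\mathbb E|A|\ge4n$. By Lemma A.1 and the Paley–Zygmund and Markov inequalities, there is an event $\mathcal E$ of probability $\gtrsim1$, not involving $x_o$, on which

$$|A|\ge2n,\qquad\sum_{u,u'\in A}I_{u\wedge u'}^{-1}\lesssim\eta^{-1-\kappa},\qquad\deg o\lesssim1.$$

Suppose that $\mathcal E$ holds and $|S|\le n$. Send equal flow toward each node of $A\setminus S$, stopping at $\partial S$. The energy of this unit flow is at most

$$\frac3{n^2}\sum_{u,u'\in A}\ \sum_{o\prec v\preceq u\wedge u'}\frac1{I_v}\le\frac3{(1-\theta)n^2}\sum_{u,u'\in A}\frac1{I_{u\wedge u'}}\lesssim n^{1/\kappa-1}.$$

Hence $D_o\ge2\sigma_n$ for a deterministic $\sigma_n\asymp n^{1-1/\kappa}$ with $\sigma_n\le1$. If also $|H_o|<\sigma_n$, then $\hat y\widetilde H_o\le-\sigma_n$.

Since $\kappa\ge1/2$, we have $\sigma_n\gtrsim1/L$. By (4) and Lemma A.5,

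$$\mathbb P(|S|>n)\ge\mathbb P(\mathcal E,\ |H_o|<\sigma_n)-O(L^{-2})\gtrsim n^{1-1/\kappa}.$$

Summing over $n\le c_2L$ proves (b).

Part (c) combines (b) with §A.4. Parts (a) and (b), together with Theorem 2.3 for $\kappa>2/3$, show that $Q(\varepsilon)\to\infty$ unless uniqueness holds and $\kappa<1/2$. ∎

### A.7 Proof of Proposition 3.1

**(a)** We have $z_n(s)\le(d\theta^s)^n$ and $\mathbb E\omega_m\le2J(d\theta)^m$. These give the bound on $\kappa$ and the uniqueness claim.

Take conditionally independent scores with $\tanh|X|=a$ and $\tanh|Y|=b$ fixed. Then

$$\mathbb E\tanh^2(X+Y)=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2.$$

Thus $\mathbb EM^2\le q_\mu+d\theta^2\mathbb EM^2$. If $d\theta^2<1$ and $\mu\to0$, the fields tend to $0$ in probability, so $z_n(s)\to(d\theta^s)^n$ for each $n$. Since $K$ does not depend on $\mu$, Lemma A.1(1) gives $\rho(s)\to d\theta^s$.

**(b)** The quantity $\mathbb E\operatorname{sech}X$ is multiplicative over sums of conditionally independent scores. We have $\mathbb E\operatorname{sech}x_o=e^{-\mu/2}$. Since $\mathbb EM^2\ge q_\mu$,

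$$\mathbb E\operatorname{sech}f(H_o)=\mathbb E\sqrt{1-\theta^2M^2}\le1-\theta^2q_\mu/2.$$

Therefore $\mathbb E\operatorname{sech}H_o\le e^{-(\mu+d\theta^2q_\mu)/2}$. Also $f'(t)\le\theta(1-\theta^2)^{-1}\operatorname{sech}^2t$. For $s\le1/2$, Jensen's inequality gives

$$\rho(s)\le K^sz_1(s)\le d\,e^{-s(\mu+d\theta^2q_\mu-c_\theta)},\qquad c_\theta=\log\frac{K\theta}{1-\theta^2}.$$

Choose $s$ to make the right side equal to $1$.

**(c)** By the mean value theorem and evenness,

$$\mathbb E\omega_{m+1}\le\mathbb E\big[\deg o\cdot f'\big((|x_o|-J\deg o)_+\big)\big]\ \mathbb E\omega_m.$$

The coefficient tends to $0$ as $\mu\to\infty$, which gives uniqueness.

For large $d$, fix $\delta\in(0,1/2)$ with $(1-\delta)f(1)>\delta J$. Suppose that $\mathbb P(H_o^{(m,+)}\ge1\mid y_o)\ge1-\delta$ for both labels, as is true at $m=0$. Then $H_o^{(m+1,+)}$ has conditional mean at least $d\big((1-\delta)f(1)-\delta J\big)-\mu$ and conditional variance at most $\mu+dJ^2$. For large $d$, Chebyshev's inequality continues the induction.

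Hence $\mathbb P(H_o^+\ge1)>1/2$, and by symmetry $\mathbb P(H_o^-\le-1)>1/2$. These events intersect with positive probability, so uniqueness fails. ∎

## B Limitations

The results concern inference with known parameters, two balanced classes and Gaussian features. They do not address training, and no experiments are reported. The bounds are asymptotic in $\varepsilon$, and the constants and logarithmic powers may be large. In the third row of Table 1, the exact power of $\log(1/\varepsilon)$ remains open.
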